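# (0,d)-SEQUENCES AND MINIMAL b-ADIC DIAPHONY IN ALL LARGE BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $(0,d)$-sequence in base $b$, every aligned block of $b^m$ points has exactly one point in each $b$-adic box of volume $b^{-m}$ of the $d$-dimensional unit cube. The classical constructions require every maximal prime power divisor of $b$ to be at least $d$. We prove that, for each fixed $d$, these sequences exist in all sufficiently large bases, whatever their factorization. This is the analogue for sequences of the Chowla–Erdős–Straus theorem on orthogonal Latin squares. More generally, point sets with exactly $\lambda$ points in each such box exist for all $m$ once $\lambda b$ exceeds a constant depending only on $d$. The proof reduces all values of $m$ to one finite covering problem, solves it with integer multiplicities, and then removes the negative multiplicities. As an application, we determine in all sufficiently large bases the minimum $b$-adic diaphony of $N$ points for every $N$, and we show that a single sequence attains it. The threshold on the base is not made explicit.

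## 1. Introduction

The $b$-adic diaphony, defined in [14] for $b=2$ and in [13] for general $b$, measures how unevenly a point set fills the $b$-adic boxes of $[0,1)^d$. Seri [25] obtained its limit law for independent uniform points in any base, and characterized the deterministic point sets that outperform such samples. What is known about its smallest values depends on the arithmetic of the base. The lower bound of [6], used in [25, Theorem 3.1 (ii)], is stated for prime $b$, and the exact evaluations in [8, 12] concern digital nets and sequences in prime bases.

Behind this restriction lies an existence question. The most evenly distributed objects in base $b$ are the $(0,m,d)$-nets and the $(0,d)$-sequences. Let $q(b)$ be the smallest of the prime powers in the factorization of $b$. Faure [10] constructed $(0,d)$-sequences in prime bases $b\ge d$, and Niederreiter [23] extended the construction to all bases with $q(b)\ge d$. He also showed that a $(0,d)$-sequence yields $d-1$ mutually orthogonal Latin squares of order $b$. The condition $d\le q(b)$ is thus the counterpart of MacNeish's construction of $q(b)-1$ such squares [19].

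For digital sequences over a finite ring, this condition is necessary [17]. For Latin squares it is not. Euler's conjecture is false [3], and the maximal number of orthogonal squares tends to infinity with the order [5]. We know of no published $(0,d)$-sequence with $d>q(b)$, even for $d=3$ and $b\equiv2\pmod 4$. Recent constructions such as [2] work over finite fields.

For a fixed $m$, design theory provides $(0,m,d)$-nets in large bases, through orthogonal arrays of strength $m$ [16] (see [24] for ordered arrays of larger index). The base needed in this approach grows with $m$, so that no sequence results. The difficulty is that a point lies in about $m^{d-1}/(d-1)!$ boxes of volume $b^{-m}$, while it has only $dm$ relevant digits.

Our main result is that $(0,d)$-sequences exist in every base above a threshold depending only on $d$. Squarefree bases, such as twice a large prime, are included. The proof has three steps:

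1. We cut polynomial nets into finitely many pieces whose overlaps depend periodically on the shape of the boxes. This turns all values of $m$ into one finite covering problem.
2. We solve that problem with integer multiplicities, possibly negative.
3. We use one large factor of the base to obtain a true cover. When this factor is a prime, the step rests on a general theorem on perfect matchings.

Section 2 contains the definitions and Section 3 the existence theorem. Section 4 states the two results from which it follows. In Section 5 we determine the minimal $b$-adic diaphony in large bases. Section 6 concludes, and all proofs are collected in Section 7.

## 2. Mathematical preliminaries and definitions

We denote by $\mathbb N$ and $\mathbb N_0$ the positive and the non-negative integers, and by $\mathbb F_q$ the field with $q$ elements. For $\mathbf a\in\mathbb Z^d$ we put $|\mathbf a|:=a_1+\dots+a_d$, which may be negative. Inequalities and roundings of vectors are componentwise. We write $\mathbf e_i$ for the unit vectors and $\mathbf 1:=(1,\dots,1)$. Point sets may have repeated points.

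Let $b\ge2$. A *box of shape* $\mathbf a\in\mathbb N_0^d$ is a set $\prod_i[j_ib^{-a_i},(j_i+1)b^{-a_i})$ with integers $0\le j_i<b^{a_i}$.

**Definition 2.1.** An *$m$-net of index $\lambda$* in base $b$ is a set of $\lambda b^m$ points of $[0,1)^d$ with exactly $\lambda$ points in each box of volume $b^{-m}$. For $\lambda=1$ it is a *$(0,m,d)$-net*. A sequence $(\mathbf x_n)_{n\ge0}$ is a *$(0,d)$-sequence* if, for all $j,m\in\mathbb N_0$, the points with $jb^m\le n<(j+1)b^m$ form a $(0,m,d)$-net.

Restricting an $m$-net to a box of shape $j\mathbf e_1$ and rescaling gives an $(m-j)$-net of the same index. It is therefore enough to construct nets for infinitely many $m$.

Only the first $m$ digits matter in an $m$-net. We regard a point as a $d$-tuple of words of length $m$ over any alphabet of size $b$, so that a box prescribes the first $a_i$ letters of the $i$-th word. Points in bases $b$ and $b'$ can be paired letter by letter to give a point in base $bb'$. Taking all pairs defines the *product* of two point sets. A product of $(0,m,d)$-nets is again a $(0,m,d)$-net.

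For $k=\sum_{j\ge0}\kappa_jb^j$ and $x=\sum_{j\ge1}x_jb^{-j}$, with infinitely many digits $x_j\ne b-1$, let $\mathrm{wal}_k(x):=\exp(2\pi\mathrm i\sum_j\kappa_jx_{j+1}/b)$. Let $r_b(0):=1$ and $r_b(k):=b^{-2j}$ for $b^j\le k<b^{j+1}$. Both functions are extended to vectors by taking products.

**Definition 2.2.** The *$b$-adic diaphony* $F_{b,N}(\mathcal P_N)$ of a set $\mathcal P_N$ of $N$ points is given by
$$F_{b,N}^2(\mathcal P_N):=\frac1{(b+1)^d-1}\sum_{\mathbf k\in\mathbb N_0^d\setminus\{\mathbf 0\}}r_b(\mathbf k)\Big|\frac1N\sum_{\mathbf x\in\mathcal P_N}\mathrm{wal}_{\mathbf k}(\mathbf x)\Big|^2 .$$

## 3. Existence properties

The following theorem shows that, in a fixed dimension, the factorization of a large base is irrelevant.

**Theorem 3.1.** *For every $d\in\mathbb N$ there is a constant $C_d$ with the following properties.*

(i) *For every integer $b\ge C_d$ there is a $(0,d)$-sequence in base $b$.*

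(ii) *For all integers $b\ge2$, $\lambda\ge1$ and $m\ge0$ with $\lambda b\ge C_d$, there is an $m$-net of index $\lambda$ in base $b$ in $[0,1)^d$.*

*Remark 3.2.* (a) Some threshold is needed. The link with Latin squares forces $b\ge d$ in (i), and it excludes $b=6$ for $d=3$. Our proof gives no usable value of $C_d$ and does not decide, for instance, the case $b=10$, $d=3$.

(b) When $d>q(b)$, the sequences in (i) cannot be digital, by [17].

(c) By (ii), in each dimension there are only finitely many pairs $(b,\lambda)$ for which an $m$-net fails to exist for some $m$.

## 4. Reduction to a finite problem

Fix $d\ge2$. For $T\in\mathbb N$, let $A_T$ be the set of vectors in $(\mathbb Z/T\mathbb Z)^d$ whose coordinates add up to zero.

**Definition 4.1.** A *template* in base $b$ with period $T$ consists of a finite set $Y$ and of partitions $\mathcal C_a$ of $Y$, for $a\in A_T$, all of whose cells have the same size. We require that, for every positive multiple $m$ of $T$, there are point sets $X_y$, $y\in Y$, with the following property. For every shape $\mathbf a$ with $|\mathbf a|=m$, the boxes of shape $\mathbf a$ can be divided into classes indexed by the cells $C\in\mathcal C_{\mathbf a\bmod T}$, so that each $X_y$ with $y\in C$ consists of exactly one point in each box of class $C$.

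A function $\nu:Y\to\mathbb Z$ is a *weighting of index $\lambda$* if its sum over every cell is $\lambda$. If $\nu\ge0$, then taking $\nu(y)$ copies of each $X_y$ gives an $m$-net of index $\lambda$.

The period of a template can be replaced by any multiple. Two templates with the same period, in bases $b$ and $b'$, have a product in base $bb'$, with ground set $Y\times Y'$ and cells $C\times C'$. The product of two weightings of index one has index one.

**Theorem 4.2.** *For all $b\ge2$ and $d\ge2$, there is a template in base $b$ that admits an integer weighting of index one.*

For $b<d-1$ this weighting must take negative values. To remove them, we multiply the template by one whose cells are lines in $\mathbb F_q^2$. This leads to the following hypergraph.

Let $Y$ be a finite set and let $\mathcal C_a$, $a\in A$, be $k\ge3$ partitions of $Y$ into cells of a common size $h$. Write $C_a(y)$ for the cell of $\mathcal C_a$ that contains $y$. Given *slopes* $\sigma_a\in\mathbb F_q$, the vertex set is
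$$V:=\{(a,C,x):a\in A,\ C\in\mathcal C_a,\ x\in\mathbb F_q\}.$$
The edges are the triples $(y,u,v)\in Y\times\mathbb F_q^2$. The vertices of such an edge are
$$(a,\,C_a(y),\,u+\sigma_av),\qquad a\in A. \tag{4.1}$$
A set $W\subset V$ is *matchable* if it is a disjoint union of vertex sets of edges. It is *divisible* if its indicator function is an integer linear combination of the indicators of edges.

**Theorem 4.3.** *There are $c>0$ and $q_0$, depending only on $Y$ and its partitions, with the following property. Let $q\ge q_0$ be prime and let the slopes be distinct. Then a set $W\subset V$ with $|V\setminus W|\le cq$ is matchable if and only if it is divisible.*

*Remark 4.4.* (a) The closest earlier results correspond to $|Y|=1$. Three directions give transversals in addition tables [22], and four particular directions give the toroidal queens problem [4]. We need arbitrarily many directions, coupled through $Y$.

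(b) Solving a design problem first over the integers, by means of signed cubes, goes back to [11, 26]. The two moves in Lemma 7.4 are modeled on those of Keevash [15]. We combine a reserve with an absorber for all its divisible subsets, as in [7], and we build the absorber with the graphs of Montgomery [21].

## 5. An application

We now return to the diaphony. For $N\in\mathbb N$, let $\theta_\ell$ be the fractional part of $Nb^{-\ell}$, and put
$$\Lambda_{b,d}(N):=\frac{(b^2-1)^d}{(b+1)^d-1}\sum_{\ell=d}^\infty\binom{\ell-1}{d-1}\theta_\ell(1-\theta_\ell).$$

**Theorem 5.1.** *Let $b\ge2$ and $d\ge1$.*

(i) *Every set of $N$ points satisfies $N^2F_{b,N}^2(\mathcal P_N)\ge\Lambda_{b,d}(N)$.*

(ii) *If $b\ge C_d$, there is a sequence whose first $N$ points give equality for every $N$.*

(iii) *We have*
$$\liminf_{N\to\infty}\frac{\Lambda_{b,d}(N)}{(\ln N)^{d-1}}=\frac{b\,(b^2-1)^{d-1}}{((b+1)^d-1)\,(d-1)!\,(\ln b)^{d-1}}.$$

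*Remark 5.2.* (a) Items (i) and (iii) are elementary and close to the computations in [6, 8, 12]. They remove the primality assumption from the lower bound in [25, Theorem 3.1 (ii)]. The substance is (ii), which shows that the constant in (iii) is the best one valid for all point sets when $b\ge C_d$.

(b) Theorem 3.3 of [25] describes the point sets that outperform a uniform sample with probability tending to one. The sequence in (ii) is not outperformed by any realization of the sample, for any $N$.

## 6. Conclusions

We have shown that $(0,d)$-sequences exist in every sufficiently large base, so that the condition $d\le q(b)$ is a limitation of digital constructions. In these bases, the minimal $b$-adic diaphony is given by an explicit formula for every number of points. The size of the smallest admissible threshold $C_d$ remains open.

## 7. Proofs

We use the existence of $(0,m,d)$-nets, for all $m$, in prime power bases $b\ge d$ [10, 23]. We also use the following three results.

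**(W)** (Weil; [18, Theorem 5.41].) Let $\chi$ be a multiplicative character of $\mathbb F_Q$ of order $s>1$. If a monic polynomial $g$ has $d\ge1$ distinct roots and is not an $s$-th power, then $|\sum_{x\in\mathbb F_Q}\chi(g(x))|\le(d-1)\sqrt Q$.

**(M)** ([21, Lemma 10.7].) For every large $n$ there is a bipartite graph of maximum degree at most $100$, with sides $B_1\sqcup B_2$ and $B_3$, where $|B_1|=|B_2|=2n$ and $|B_3|=3n$, such that $S\cup B_2$ can be perfectly matched to $B_3$ for every $n$-subset $S$ of $B_1$.

**(N)** ([9, Theorem 1.2], with $\delta=1/2$ and constant weights.) Let $k\ge2$, $\varepsilon:=1/(100k^2)$, and let $\Delta$ be large. Suppose that a $k$-uniform hypergraph has degrees at most $\Delta$, codegrees at most $\Delta^{1/2}$, and $n$ edges, where $\Delta^{3/2}\le n\le\exp(\Delta^{\varepsilon^2})$. Then it has a matching with at least $(1-\Delta^{-\varepsilon})n/\Delta$ edges.

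We first deduce Theorem 3.1 from Theorems 4.2 and 4.3.

**Lemma 7.1.** *Let $q$ be a prime power, and let $s_i:\mathbb Z/T\mathbb Z\to\mathbb F_q^*$, $1\le i\le d$, satisfy $s_i(0)=1$. Put $\gamma_{i,l}:=s_i(l)/s_i(l-1)$, and suppose that*
$$\gamma_{i,l}\ne\gamma_{i',l'}\quad\text{whenever } i\ne i'. \tag{7.1}$$
*Let $\sigma_a:=\prod_is_i(a_i)$. Then the partitions of $\mathbb F_q^2$ into the lines $u+\sigma_av=\mathrm{const}$, for $a\in A_T$, form a template in base $q$.*

*Proof of Lemma 7.1.* Let $\Pi_{i,j}:=\prod_{l=1}^j(x+\gamma_{i,l})$. To a polynomial $g$ of degree at most $m$ we associate the point whose $i$-th word lists the first $m$ coefficients of $g$ in the basis $\Pi_{i,0},\Pi_{i,1},\dots$. The first $a_i$ letters encode the residue of $g$ modulo $\Pi_{i,a_i}$.

Let $|\mathbf a|=m$ and $\Pi_{\mathbf a}:=\prod_i\Pi_{i,a_i}$. This polynomial is monic of degree $m$, and $\Pi_{\mathbf a}(0)=\sigma_a$ with $a=\mathbf a\bmod T$. By (7.1) and the Chinese remainder theorem, the boxes of shape $\mathbf a$ correspond to the remainders modulo $\Pi_{\mathbf a}$.

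Let $X_{u,v}$ consist of the $g$ with $g(0)=u$ and with coefficient $-v$ at $x^m$. The remainder of such a $g$ is $g+v\Pi_{\mathbf a}$. It runs exactly once through the polynomials of degree less than $m$ that take the value $u+\sigma_av$ at $0$. □

*Proof of Theorem 3.1.* We may assume $d\ge2$. Suppose that a template with cells of size $h$ has a weighting $\nu$ of index one. For $\lambda=jh+i$ with $0\le i<h$, the weighting $j+i\nu$ has index $\lambda$, and it is non-negative when $\lambda$ is large. By Theorem 4.2, this settles (ii) for any fixed $b$ and all large $\lambda$. To complete (ii), it suffices to treat $\lambda=1$ and large $b$, because a net can be repeated.

For each divisor $b'$ of $\operatorname{lcm}(1,\dots,d)$, fix a template in base $b'$ with a weighting $\nu$ of index one. For $b'=1$ its ground set is a single point. We may assume that these templates have a common period $T\ge3$.

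Multiply one of them, with ground set $Y$, by the template of Lemma 7.1. The elements and the cells of the product are the edges and the vertices of the hypergraph (4.1), with $A=A_T$. If $V$ is matchable, we obtain $(0,m,d)$-nets in base $b'q$ for all $m$. We show that this can be arranged in two cases.

In both cases we regard the $s_i(l)$, $l\ne0$, as variables. The $\sigma_a$ are distinct monomials in them. Each condition that we impose, including (7.1), asks that a non-zero Laurent polynomial does not vanish. The number and the degrees of these polynomials are bounded in terms of $d$. All the conditions can therefore be met in $\mathbb F_q^*$ when $q$ is large.

*Case 1: $q$ is a prime and $q\ge q_1(d)$.* Choose the slopes distinct. The combination $\sum_{y,u}\nu(y)\,(y,u,0)$ covers every vertex with total multiplicity one. Thus $V$ is divisible, and it is matchable by Theorem 4.3.

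*Case 2: $q$ is a power of a prime $p<q_1(d)$ and $q\ge q_2(d)$.* Here we adapt the block spreading of Wilson [27] and Blanchard [1]. Fix $j$, bounded in terms of $d$, such that $Y$ has a non-negative weighting of index $p^j$. View this weighting as a multiset $Y'$. For each $a$, choose a map $\ell_a:Y'\to\mathbb F_p^j$ that is bijective on the elements lying in any one cell of $\mathcal C_a$.

Let $\omega_1,\dots,\omega_j\in\mathbb F_q$ be linearly independent over $\mathbb F_p$, and put $\psi(x):=(\operatorname{Tr}(\omega_ix))_{i\le j}$. We require $\sum_ac_a/\sigma_a\ne0$ for every non-zero family $(c_a)$ in the $\mathbb F_p$-span of the $\omega_i$. Then no non-zero linear form vanishes on the image of $u\mapsto(\psi(u/\sigma_a))_{a\in A}$, so this map is onto. For each $y\in Y'$, choose $u_y$ with $\psi(u_y/\sigma_a)=\ell_a(y)$ for all $a$.

Take the edges $(y,u_y,v)$ with $y\in Y'$ and $v\in\ker\psi$. For a given $y$, one of them contains $(a,C,x)$ if and only if $y\in C$ and $\ell_a(y)=\psi(x/\sigma_a)$, and $v$ is then unique. Hence these edges partition $V$.

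We may assume $q_1,q_2>d$. Given a large $b$, let $b'$ be the product of its maximal prime power divisors that are at most $d$. Either $b$ has a prime factor $q\ge q_1$, or it has a maximal prime power divisor $q$ as in Case 2. In both cases $b/(b'q)$ is a product of prime powers larger than $d$. Multiplying by the classical nets in these bases gives a $(0,m,d)$-net in base $b$. This proves (ii).

For (i), take a $(0,m,d+1)$-net, order its points by their last coordinate, and delete that coordinate. For $\ell\le m$, each aligned block of $b^\ell$ points is then a $(0,\ell,d)$-net. Along a subsequence of values of $m$, every digit of every point stabilizes. The limit is a sequence of $d$-tuples of infinite words with the required property.

Finally, add to all terms the same uniformly random $d$-tuple of words, digit by digit modulo $b$. This permutes the boxes of each shape. Almost surely no resulting word ends in repeated digits $b-1$, so the words are the expansions of points of $[0,1)^d$. □

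We turn to Theorem 4.2. Fix a prime $p$, a power $Q=p^f\ge4d^2$, and distinct elements $\alpha_1,\dots,\alpha_d\in\mathbb F_Q$. For $\mathbf c\in\mathbb Z^d$ put
$$\pi^{\mathbf c}:=\prod_{i=1}^d(x-\alpha_i)^{c_i},\qquad\rho:=\prod_{\beta\in\mathbb F_Q\setminus\{\alpha_1,\dots,\alpha_d\}}(x-\beta).$$
Let $P$ be a power of $p$, and put
$$n:=(Q-d)P,\qquad D:=(Q-1)P,\qquad G:=\mathbb F_Q[x]/(\rho^P).$$
Each $\pi^{\mathbf c}$ is a unit of $G$, and it equals $1$ when $\mathbf c\in D\mathbb Z^d$. The next lemma is an approximate converse. Its proof uses the Mason–Stothers argument [20].

**Lemma 7.2.** *Let $g_1,g_2$ be non-zero polynomials of degree at most $P/4$. If $\pi^{\mathbf c}g_1=g_2$ in $G$, then there is $\mathbf c^*\in D\mathbb Z^d$ with $\|\mathbf c-\mathbf c^*\|_\infty\le P/4$.*

*Proof of Lemma 7.2.* Let $v:=\pi^{\mathbf c}g_1/g_2$. At each root $\beta$ of $\rho$ we have $\operatorname{ord}_\beta(v-1)\ge3P/4$.

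We claim that $v$ is a $P$-th power in $\mathbb F_Q(x)$. Otherwise $v=w^{p^j}$, where the derivative $w'$ is non-zero and $u:=P/p^j\ge2$. Then $\operatorname{ord}_\beta(w-1)\ge3u/4>1$, and so $\operatorname{ord}_\beta w'\ge3u/8$. In the algebraic closure, $w$ has at most $d+u/2\le(d+1)u/2$ distinct finite zeros and poles. The numerator of $w'/w$ is non-zero and has degree less than this number. Counting its zeros at the roots of $\rho$ gives $3(Q-d)/8<(d+1)/2$, which contradicts $Q\ge4d^2$.

Away from the $\alpha_i$, the finite zeros and poles of $v$ have multiplicity at most $P/4$. By the claim there are none. Hence $v$ is a constant multiple of some $\pi^{\mathbf c^*}$, with $\mathbf c^*\in P\mathbb Z^d$ and $\|\mathbf c-\mathbf c^*\|_\infty\le P/4$.

Since $v(\beta)=1$, the function $\pi^{\mathbf c^*}$ is constant on the roots of $\rho$. Reduce its exponents modulo $Q-1$ into $\{1,\dots,Q-1\}$. If they are not all equal to $Q-1$, then (W), with a character of order $Q-1$, gives $Q-d\le(d-1)\sqrt Q$. This is false, so $Q-1$ divides every $c_i^*$. □

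Let $O$ be the ring of rational functions over $\mathbb F_Q$ whose finite poles lie among the $\alpha_i$. Fix a basis of $\mathbb F_Q$ over $\mathbb F_p$. For $j\in\mathbb Z$ and $0\le l<f$, the *digit of index $fj+l$* of $g\in O$ at $\alpha_i$ is the $l$-th coordinate of the coefficient of $(x-\alpha_i)^j$ in its Laurent expansion.

For $\mathbf a\in\mathbb Z^d$, let $O_{\mathbf a}$ be the $\mathbb F_p$-space of those $g\in O$ whose digits of index less than $a_i$ at $\alpha_i$ vanish, for every $i$. Then $O_{f\mathbf c}=\pi^{\mathbf c}\,\mathbb F_Q[x]$, and
$$O_{\mathbf a+f\mathbf c}=\pi^{\mathbf c}O_{\mathbf a}\quad\text{for }\mathbf c\in D\mathbb Z^d, \tag{7.2}$$
because the leading Laurent coefficient of such a $\pi^{\mathbf c}$ at each $\alpha_i$ is $1$.

We now fix the parameters. Let $p^\kappa$ be the least power of $p$ with $p^\kappa\ge8d$, and put
$$t:=fd,\qquad J:=(d+1)\big((Q-1)p^\kappa\big)^d,\qquad r:=J(dp)^t.$$
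These numbers do not depend on $P$, and $r\ge3d$. Choose $P\ge8r$ so large that $s:=P/p^\kappa>d$.

Let $O'_{\mathbf a}$ be the space of elements of $O_{\mathbf a}$ of degree less than $n-r$, where the degree of a quotient is the difference of the degrees. Let $H_{\mathbf a}$ be the image of $O'_{\mathbf a}$ in $G$. These subgroups decrease as $\mathbf a$ increases. By (7.2), they depend only on the class of $\mathbf a$ modulo
$$L:=\{\mathbf l\in fD\mathbb Z^d:|\mathbf l|=0\}.$$

If $-t-d\le|\mathbf a|\le dfP$, then $O'_{\mathbf a}$ injects into $G$, and
$$\dim_{\mathbb F_p}O'_{\mathbf a}=f(n-r)-|\mathbf a|,\qquad[G:H_{\mathbf a}]=p^{fr+|\mathbf a|}. \tag{7.3}$$
Indeed, $O'_{f\mathbf c}$ is $\pi^{\mathbf c}$ times the polynomials of degree less than $n-r-|\mathbf c|$. So the assertions hold for $f\mathbf c$ whenever $-r\le|\mathbf c|\le n-r$, and in particular for $\mathbf c=\lfloor\mathbf a/f\rfloor$ and $\mathbf c=\lceil\mathbf a/f\rceil$. Between these two shapes, each further digit lowers the dimension by at most one, hence by exactly one.

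**Lemma 7.3.** *Let $-t\le|\mathbf a|\le0$. There are elements $\zeta_1,\dots,\zeta_d\in G$ and at most $J$ subgroups $U_j$ of $G$ such that:*

(i) *the $\zeta_i$ are linearly independent over $\mathbb F_p$ modulo $H_{\mathbf a}$, and $H_{\mathbf a-\mathbf e_i}=H_{\mathbf a}+\mathbb F_p\zeta_i$;*

(ii) *$U_j+H_{\mathbf a}=G$ for every $j$;*

(iii) *if $|\mathbf a'|=|\mathbf a|$ and $\mathbf a'\notin\mathbf a+L$, then $H_{\mathbf a'}$ contains some $\zeta_i$ or some $U_j$.*

*Proof of Lemma 7.3.* By (7.3), we can prescribe arbitrarily the digits of an element of $O'_{\mathbf a-\mathbf 1}$ whose indices at $\alpha_j$ lie in $[a_j-1,a_j+fP)$, for all $j$ at once. Let $\zeta_i$ be the image of an element for which all these digits vanish, except that the digit of index $a_i-1$ at $\alpha_i$ is $1$. Then (i) holds, since $O'_{\mathbf a-\mathbf 1}$ injects into $G$. Moreover,
$$\zeta_i\in H_{\mathbf a'}\quad\text{if }\mathbf a'\le\mathbf a+fP\mathbf 1\text{ and }a_i'<a_i. \tag{7.4}$$

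To each $\mathbf a'$ with $|\mathbf a'|=|\mathbf a|$ associate $\mathbf c':=s\lceil\mathbf a'/(fs)\rceil$, so that $H_{f\mathbf c'}\subset H_{\mathbf a'}$. The sum $|\mathbf c'|$ is a multiple of $s$ in $[-d,ds]$, and $H_{f\mathbf c'}$ depends only on this sum and on $\mathbf c'$ modulo $D$. At most $(d+1)(D/s)^d=J$ subgroups arise in this way. Let the $U_j$ be those among them that satisfy (ii).

To prove (iii), suppose that $H_{f\mathbf c'}$ is not one of the $U_j$. With $\mathbf c:=\lceil\mathbf a/f\rceil$, we then have $H_{f\mathbf c'}+H_{f\mathbf c}\ne G$.

Consider the $\mathbb F_Q$-bilinear form on $G$ that gives the coefficient of $x^{n-1}$ in the remainder of a product. It is non-degenerate, and the annihilator of the polynomials of degree less than $j$ consists of those of degree less than $n-j$. So the annihilator of $H_{f\mathbf c}$ is $\pi^{-\mathbf c}$ times the polynomials of degree less than $r+|\mathbf c|$, and likewise for $\mathbf c'$.

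The two annihilators have a non-zero element in common. Thus $\pi^{\mathbf c'-\mathbf c}g_1=g_2$ in $G$, for non-zero polynomials of degree at most $r+ds\le P/4$. Lemma 7.2 gives $\mathbf c^*\in D\mathbb Z^d$ within $P/4$ of $\mathbf c'-\mathbf c$. The sum of its coordinates is a multiple of $D$ of absolute value at most $dP/4+ds+d<D$. Hence $f\mathbf c^*\in L$.

The vector $\mathbf a'-f\mathbf c^*$ differs from $\mathbf a$ by at most $f(P/4+s+1)\le fP$ in each coordinate. It has the same sum as $\mathbf a$ and is not equal to it, so one of its coordinates is smaller. Now (7.4) applies. □

*Proof of Theorem 4.2.* By taking products, we may assume that $b=p$ is prime.

*The template.* Let $T:=fD$ and $Y:=G$. Each $a\in A_T$ has a representative $\mathbf a^\circ\in\mathbb Z^d$ with $|\mathbf a^\circ|=0$, unique modulo $L$. Let $\mathcal C_a$ consist of the cosets of $H_{\mathbf a^\circ}$. By (7.3), all cells have the same size.

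Let $m=fM$ with $D\mid M$, and let $\Omega$ be the space of polynomials of degree less than $M+n-r$. A polynomial defines a point through its first $m$ digits at each $\alpha_i$. Let $X_y$ consist of the elements of $\Omega$ with residue $y$ in $G$.

Let $|\mathbf a|=m$, and take $\mathbf a^\circ=\mathbf a-m\mathbf e_1$. By (7.2), the linear map $\Omega\to\mathbb F_p^m$ that records the box of shape $\mathbf a$ has kernel $(x-\alpha_1)^MO'_{\mathbf a^\circ}$. By (7.3) this map is onto, so the boxes correspond to the cosets of the kernel. Since $(x-\alpha_1)^M=1$ in $G$, reduction modulo $\rho^P$ maps each of these cosets bijectively onto a coset of $H_{\mathbf a^\circ}$. We take the latter as the class of the box. This verifies Definition 4.1.

*The weighting.* We identify integer functions on $G$, or on a quotient of $G$, with elements of the group ring. We write $\delta_g$ for the unit mass at $g$, and $1=\delta_0$. Let $I$ be the ideal generated by the elements $1-\delta_g$, and let $\mathfrak m:=I+(p)$. The indicator of a subgroup of order $p^j$ is a product of $j$ elements of total mass $p$, so it lies in $\mathfrak m^j$.

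Write $\nu_{\mathbf a}$ for the image of $\nu\in\mathbb Z[G]$ in $\mathbb Z[G/H_{\mathbf a}]$, and put $K_\ell:=J(dp)^\ell$. We prove the following statement for $\ell=t,t-1,\dots,0$:
$$\text{there is }\nu\in\mathfrak m^{K_\ell}\text{ such that }\nu_{\mathbf a}\text{ is the constant function }p^\ell\text{ whenever }|\mathbf a|=-\ell. \tag{7.5}$$
For $\ell=0$, this is a weighting of index one.

For $\ell=t$, let $\nu$ be the indicator of the ideal $E$ of $G$ generated by $\rho^P/(x-\beta)^r$, where $\beta$ is a root of $\rho$. This ideal has order $p^{fr}$, so $\nu\in\mathfrak m^{K_t}$. If $|\mathbf a|=-t$, then $\mathbf c:=\lceil\mathbf a/f\rceil$ satisfies $|\mathbf c|\le0$. So $H_{\mathbf a}$ contains $\pi^{\mathbf c}$ times all polynomials of degree less than $n-r$, and these map onto $G/E$. Thus $E+H_{\mathbf a}=G$, and $\nu_{\mathbf a}$ is the constant $p^t$ by (7.3).

Now let $\nu$ satisfy (7.5) for $\ell+1$, and let $|\mathbf a|=-\ell$. Let $\phi$ be $\nu_{\mathbf a}$ minus the constant function $p^\ell$ on $G/H_{\mathbf a}$. That constant function lies in $\mathfrak m^{fr}$, so $\phi\in\mathfrak m^{dpK_\ell}$.

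Write $G/H_{\mathbf a}=\mathbb F_p\zeta_1\oplus\dots\oplus\mathbb F_p\zeta_d\oplus B$. By Lemma 7.3 (i) and the hypothesis at $\mathbf a-\mathbf e_i$, the sum of $\phi$ along every line in direction $\zeta_i$ vanishes. Let $S$ be the operator that takes partial sums in each of the first $d$ coordinates, each ordered as $0,\dots,p-1$. Then
$$\phi=\prod_{i=1}^d(1-\delta_{\zeta_i})\cdot S\phi .$$

Let $\mathfrak n$ be the ideal of $\mathbb Z[G/H_{\mathbf a}]$ generated by $p$ and the $1-\delta_g$ with $g\in B$. Since $(1-\delta_{\zeta_i})^p$ is divisible by $p$, we have $\mathfrak m^{dp}\subset\mathfrak n$. The operator $S$ is $\mathbb Z[B]$-linear, so it preserves the powers of $\mathfrak n$. Therefore $S\phi\in\mathfrak m^{K_\ell}$. Each factor $p$ can be traded for an element of $I$, because
$$(1-\delta_{\zeta_1})\,p=(1-\delta_{\zeta_1})\sum_{j=0}^{p-1}(1-\delta_{j\zeta_1}).$$
It follows that $\phi$ is an integer combination of products
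$$\delta_g\prod_{i=1}^d(1-\delta_{\zeta_i})\prod_{j=1}^{K_\ell}(1-\delta_{g_j}).$$

Lift each product to $\mathbb Z[G]$, using the elements $\zeta_i$ themselves. For each subgroup $U_j$, choose the lift of $g_j$ inside $U_j$. This is possible by Lemma 7.3 (ii), since $K_\ell\ge J$. We obtain an element $\phi^{(\mathbf a)}\in\mathfrak m^{K_\ell}$ whose image modulo $H_{\mathbf a}$ is $\phi$. By Lemma 7.3 (iii), its image modulo $H_{\mathbf a'}$ vanishes whenever $|\mathbf a'|=-\ell$ and $\mathbf a'\notin\mathbf a+L$.

The shapes with $|\mathbf a|=-\ell$ form finitely many classes modulo $L$. Subtracting from $\nu$ one element $\phi^{(\mathbf a)}$ for each class proves (7.5) for $\ell$. □

We next prove Theorem 4.3. Until the end of its proof, $q$ is a large prime, and implicit constants depend only on $Y$ and its partitions. A *part* is the set of vertices with a given $a$, and a *fiber* is the set of vertices with a given pair $(a,C)$. For a linear combination $\Phi$ of edges, $\partial\Phi$ is the corresponding combination of their indicator functions.

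Every vertex lies in $hq$ edges. Since the slopes are distinct, two vertices lie together in at most $|Y|$ edges. For the same reason, the $q$ edges through a vertex that have a given $y$ meet only in that vertex.

For $t_a\in\mathbb F_q$, let $\tau_a$ be the translation $(y,u,v)\mapsto(y,u-\sigma_at_a,v+t_a)$. It fixes the vertex of an edge in part $a$, and it shifts the vertex in part $a'$ by $(\sigma_{a'}-\sigma_a)t_a$.

Within a fiber, we identify integer functions with $\mathbb Z[\mathbb F_q]$. A *$j$-cube* is an element
$$[x;g_1,\dots,g_j]:=\delta_x\prod_{i=1}^j(\delta_{g_i}-1).$$
If the edge $e$ contains $(a,C,x)$, then
$$\partial\prod_{a'\ne a}(\tau_{a'}-1)\,e=\big[x;\big((\sigma_a-\sigma_{a'})t_{a'}\big)_{a'\ne a}\big] \tag{7.6}$$
is a $(k-1)$-cube in the fiber $(a,C)$. Indeed, the factor $\tau_{a'}-1$ annihilates part $a'$. Every $(k-1)$-cube arises in this way.

**Lemma 7.4.** *For each $n$ there are $c_n,K_n>0$ with the following property, for large $q$. Let $1_S=\partial\Phi$, where $\Phi$ is a sum of at most $n$ signed edges, and let $F\subset V$ satisfy $|F|\le c_nq$. Then there is a set $Z\subset V\setminus(F\cup S)$ with $|Z|\le K_n$ such that both $Z$ and $Z\cup S$ are matchable.*

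*Proof of Lemma 7.4.* Call a vertex *old* if it lies in $F$ or in an edge of $\Phi$. We modify $\Phi$ by two kinds of moves, neither of which changes $\partial\Phi$.

First, for each term $\pm e$ of the original sum, subtract $\pm\prod_{a\in A}(1-\tau_a)e$. This replaces $e$ by the edges $\tau_Be$, where $\emptyset\ne B\subset A$ and $\tau_B:=\prod_{a\in B}\tau_a$. The vertex of $\tau_Be$ in part $a$ depends only on $B\setminus\{a\}$. For non-empty sets $B\setminus\{a\}$, these vertices are distinct non-constant affine functions of the parameters $(t_a)$.

If $c_n$ is small, a random choice of the parameters makes all these vertices distinct, not old, and not previously used, with positive probability. Each of them then lies in exactly one positive and one negative edge. The only new edges that contain an old vertex are the $\tau_ae$. Each of these has the sign of $e$ and contains exactly one old vertex.

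Second, suppose that an old vertex in part $a$ lies in a positive edge $e$ and in a negative edge $e'$. These edges come from different moves of the first kind, so they have no other common vertex. Subtract $\prod_{a'\ne a}(1-\tau_{a'})(e-e')$, which lies in the kernel of $\partial$ by (7.6).

This removes $e$ and $e'$. The vertex of $e$ in a part $a'\ne a$ is now covered by $\tau_{a'}e$, with the same sign, and similarly for $e'$. The remaining vertices of the added edges are non-constant affine functions of the parameters, distinct within each fiber. We choose them distinct, not old and unused, as before. Each lies in exactly one positive and one negative edge, and no added edge contains an old vertex.

After at most $kn$ moves of the second kind, no old vertex lies in edges of both signs. Since $\partial\Phi=1_S$, each vertex of $S$ lies in exactly one positive edge, and the other old vertices lie in no edge. Let $Z$ be the set of new vertices. The negative edges partition $Z$, and the positive edges partition $Z\cup S$. □

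Lists may contain repetitions. A *subsum* of a list is the sum of some of its entries.

**Lemma 7.5.** *Let $R\subset V$ with $|R|\ge\ln q$. There is a list of $O(|R|(\ln q)^{k-2})$ signed edges such that, for every divisible $U\subset R$, some subsum $\Phi$ satisfies $\partial\Phi=1_U$.*

*Proof of Lemma 7.5.* For $z:V\to\mathbb Z$, let $\mu(z)$ be the vector of the moments $\sum_xz(a,C,x)x^j\in\mathbb F_q$, over all fibers and all $1\le j\le k-2$. The vectors $\mu(\partial\Phi)$ form an $\mathbb F_q$-space $\mathcal M$ of bounded dimension.

Every element of $\mathcal M$ is attained by a sum of $O(1)$ signed edges. To see this, note that $\mu(\partial\Phi)$ depends only on the sums
$$\sum_{u,v}\Phi(y,u,v)u^iv^j,\qquad y\in Y,\quad 1\le i+j\le k-2 .$$
Take the iterated difference of the edge $(y,0,0)$, with $i$ steps in direction $u$ and $j$ steps in direction $v$, where one step has length $g$ and the others have length $1$. Its sum of index $(y,i,j)$ is $i!\,j!\,g$, and its other sums of degree at most $i+j$ vanish. We can therefore prescribe all the sums, in order of increasing degree.

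Let $\ell:=\lfloor\log_2q\rfloor$. Fix a basis $(\beta_i)$ of $\mathcal M$, and represent each $2^l\beta_i$, $0\le l\le\ell$, by $O(1)$ signed edges. Let $\mathcal L$ list all these edges, together with $O(|R|)$ copies of each $\pm(y,0,0)$.

Let $U\subset R$ be divisible. By binary expansion, we can match $\mu(1_U)$ with the first kind of edges in $\mathcal L$. The fiber sums of the remainder are $O(|R|)$. They lie in the lattice generated by the fiber sums of the edges $(y,0,0)$, which does not depend on $q$. We can thus cancel them with the second kind of edges, without changing $\mu$. This gives a subsum $\Phi_U$ of $\mathcal L$ such that
$$z_U:=1_U-\partial\Phi_U$$
has zero fiber sums and $\mu(z_U)=0$.

We claim that, for $1\le j\le k-1$, there is a list of $O(|R|\ell^{j-1})$ signed $j$-cubes, independent of $U$, of which every $z_U$ is a subsum. The lemma follows from the case $j=k-1$ and (7.6).

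Every $z_U$ is a subsum of a fixed list of $O(|R|)$ signed unit masses. As its fiber sums vanish, we may replace each $\delta_x$ by $\delta_x-\delta_0$. This proves the claim for $j=1$.

Suppose that the claim holds for some $j\le k-2$, with a list of length $n$. We use the identities
$$[x;g_1,\dots,g_j]-[0;g_1,\dots,g_j]=[0;x,g_1,\dots,g_j],$$
$$[0;g+g',\dots]-[0;g,\dots]-[0;g',\dots]=[0;g,g',\dots].$$
At the cost of one $(j+1)$-cube per operation, they allow us to translate a cube and to treat it as additive in each side. By repeated doubling and adding, $O(\ell)$ operations turn $[0;g,g',\dots]$ into $[0;gg',1,\dots]$.

Put $\gamma_l:=[0;2^l,1,\dots,1]$. Then each $j$-cube is a subsum of $\gamma_0,\dots,\gamma_\ell$ plus $O(\ell)$ signed $(j+1)$-cubes. We put these $(j+1)$-cubes in the new list, for every entry of the old one. In each fiber, what remains of $z_U$ is a sum $\sum_ln_l\gamma_l$ with $|n_l|\le n$.

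The $j$-th moment of a $(j+1)$-cube vanishes, and that of $\gamma_l$ is $j!\,2^l$. Since $\mu(z_U)=0$, we get $\sum_ln_l2^l=wq$ for an integer $w$ with $|w|\le2n$. Let $q_l$ be the binary digits of $q$. Then
$$\sum_ln_l\gamma_l=w\sum_lq_l\gamma_l+\sum_{l<\ell}w_l(2\gamma_l-\gamma_{l+1}),\qquad w_l:=2^{-l-1}\sum_{i\le l}(n_i-wq_i)2^i .$$
The $w_l$ are integers, because the full sum over $i\le\ell$ vanishes, and $|w_l|\le3n$.

Each $2\gamma_l-\gamma_{l+1}$ is one signed $(j+1)$-cube. The sum $\sum_lq_l\gamma_l$ consists of $O(\ell)$ of them, since $[0;q,1,\dots,1]=0$. We add $3n$ copies of all these cubes, with both signs and in every fiber. The new list has length $O(n\ell)$, which proves the claim. □

**Lemma 7.6.** *There is $c'>0$ with the following property, for large $q$. Let $R\subset F\subset V$, with $\ln q\le|R|\le q/(\ln q)^k$ and $|F|\le c'q$. Then there is a set $Z\subset V\setminus F$ with $|Z|=O(q/(\ln q)^2)$ such that $Z\cup U$ is matchable for every divisible $U\subset R$.*

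*Proof of Lemma 7.6.* A *complement* of a vertex $\xi$ is the set of the other vertices of an edge through $\xi$. A *copy* of $\xi$ is a set $S$ with $1_S-1_{\{\xi\}}=\partial\Phi$, where $\Phi$ is a sum of at most $k$ signed edges.

A complement can be chosen to avoid any set of fewer than $q$ vertices. A copy can be chosen to avoid any set of at most $q/2$ vertices: take an edge through $\xi$, and unite disjoint complements of its other $k-1$ vertices. The set $\{\xi\}$ is also a copy of $\xi$. Apart from these singletons, all copies and complements below are chosen disjoint from each other and from $F$.

Take the list of Lemma 7.5. For every entry $\pm e$ and every vertex $\xi$ of $e$, choose a copy of $\xi$ attached to that entry. Let $\mathcal T_\xi$ consist of all attached copies of $\xi$, together with $\{\xi\}$ if $\xi\in R$. Let $n_\xi^+$ be the number of positive entries through $\xi$.

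For each non-empty $\mathcal T_\xi$, take the graph in (M) with $n\ge|\mathcal T_\xi|$ and $n=O(|\mathcal T_\xi|)$. Identify $\mathcal T_\xi$ with a subset of $B_1$. Move $n-n_\xi^+$ other vertices from $B_1$ to $B_2$, and delete the rest of $B_1$. Represent the vertices of $B_2$ by new copies of $\xi$, and those of $B_3$ by new complements of $\xi$. Any $n_\xi^+$ members of $\mathcal T_\xi$, together with the new copies, can then be paired with the new complements along edges of the graph.

Let $\mathcal F$ consist of the following sets:

- for each entry of the list, the union of its $k$ attached copies;
- for each edge of each bipartite graph, the union of the copy and the complement that it joins.

Each set $S\in\mathcal F$ satisfies $1_S=\partial\Phi$ for a sum $\Phi$ of at most $k^2+1$ signed edges. By Lemma 7.4, choose for it a set $Z_S$, disjoint from $F$ and from everything chosen before. Let $Z$ be the union of the $Z_S$ and of all the copies and complements other than the singletons. Altogether $O(|R|(\ln q)^{k-2})$ vertices are used, so all the choices are possible if $c'$ is small.

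Let $U\subset R$ be divisible, and select a subsum $\Phi$ of the list with $\partial\Phi=1_U$. Use the sets of the first kind for the selected positive entries and for the unselected negative entries. If $i^+$ positive and $i^-$ negative entries through $\xi$ are selected, the number of unused attached copies of $\xi$ is
$$n_\xi^+-i^++i^-=n_\xi^+-1_U(\xi).$$
Adding $\{\xi\}$ when $\xi\in U$ gives exactly $n_\xi^+$ members of $\mathcal T_\xi$. We cover them, together with the new copies and complements of $\xi$, by disjoint sets of the second kind.

Thus $(Z\cup U)\setminus\bigcup_SZ_S$ is partitioned by members of $\mathcal F$. We match $Z_S\cup S$ for the members that are used, and $Z_S$ for the others. □

*Proof of Theorem 4.3.* A matchable set is clearly divisible. Conversely, let $W$ be divisible. Let $\varepsilon$ be as in (N), and put $\eta:=q^{-\varepsilon/k}$.

*The reserve.* Select each vertex of $W$ independently with probability $\eta$. By Chernoff's bound, there is an outcome $R$ with two properties. Every fiber contains at most $2\eta q$ vertices of $R$. Every vertex has at least $\eta^{k-1}q/4$ disjoint complements contained in $R$. Enlarge $R$ within $W$ until each fiber contains exactly $\lceil2\eta q\rceil$ of its vertices.

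Apply Lemma 7.6 with $F=R\cup(V\setminus W)$ to obtain $Z$. Taking $U=\emptyset$ shows that $Z$ is matchable. Put $W':=W\setminus(R\cup Z)$, so that $|V\setminus W'|\le2cq$.

*A fractional matching of $W'$.* Let $\mathcal Z$ be the space of real functions on $V$ whose fiber sums have the form $\sum_{y\in C}g_y$ for some $g\in\mathbb R^Y$. It contains the image of $\partial$. It contains $1_R$, whose fiber sums are all equal. Hence it contains $1_{W'}$.

For $z\in\mathcal Z$, choose $g$ linearly in the fiber sums, so that $\|g\|_\infty=O(q\|z\|_\infty)$. Let $z^\circ$ be $z$ minus its mean on each fiber, and define
$$(\Psi z)(y,u,v):=\frac{g_y}{q^2}+\frac1{hq}\sum_{a\in A}z^\circ(a,C_a(y),u+\sigma_av).$$
Along a line of one slope, the linear form of any other slope takes each value once. Therefore $\partial\Psi z=z$. Also, $\|\Psi z\|_\infty=O(\|z\|_\infty/q)$.

Let $\Psi'z$ be the restriction of $\Psi z$ to the edges inside $W'$. A vertex of $W'$ lies in at most $2c|Y|q$ other edges. So, if $z\in\mathcal Z$ is supported on $W'$, then so is $z-\partial\Psi'z$, and its supremum norm is $O(c)\|z\|_\infty$.

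Let $w_0$ give weight $1/(hq)$ to each edge inside $W'$. Put $z_0:=1_{W'}-\partial w_0$, which has norm $O(c)$, and $z_{i+1}:=z_i-\partial\Psi'z_i$. For small $c$, the series $w:=w_0+\sum_i\Psi'z_i$ converges, takes values in $[0,2/q]$, and satisfies $\partial w=1_{W'}$.

*An almost perfect matching.* Give each $k$-set of vertices the total weight of the edges that have it as their vertex set. This weight is at most $2|Y|/q$. Keep the $k$-sets independently, each with probability $q/(2|Y|)$ times its weight. By Chernoff's bound, there is an outcome in which every vertex of $W'$ has degree within $q^{2/3}$ of $q/(2|Y|)$. The codegrees are at most $|Y|$. By (N), there is a matching inside $W'$ that covers all but $O(q^{1-\varepsilon})$ of its vertices.

*Completion.* Cover the remaining vertices of $W'$ one at a time, using disjoint complements contained in $R$. This is possible because $\eta^{k-1}q=q^{1-\varepsilon+\varepsilon/k}$. Let $U$ be the unused part of $R$. It is obtained from $W$ by removing disjoint matchable sets, so it is divisible. By Lemma 7.6, $Z\cup U$ is matchable, and therefore so is $W$. □

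*Proof of Theorem 5.1.* Summing a geometric series gives $r_b(k)=(b^2-1)\sum_{a\ge1}b^{-2a}1\{k<b^a\}$. Let $N_E$ be the number of points of $\mathcal P_N$ in a box $E$. The Walsh functions with $k_i<b^{a_i}$ for all $i$ form an orthonormal basis of the functions that are constant on the boxes of shape $\mathbf a$. Parseval's identity then yields
$$N^2F_{b,N}^2(\mathcal P_N)=\frac{(b^2-1)^d}{(b+1)^d-1}\sum_{\mathbf a\in\mathbb N^d}b^{-|\mathbf a|}\sum_{E\text{ of shape }\mathbf a}\big(N_E-Nb^{-|\mathbf a|}\big)^2 .$$

(i) For $|\mathbf a|=\ell$, the term of index $\mathbf a$ is the variance of an integer-valued random variable with mean $Nb^{-\ell}$. It is at least $\theta_\ell(1-\theta_\ell)$, with equality when every $N_E$ is $\lfloor Nb^{-\ell}\rfloor$ or $\lceil Nb^{-\ell}\rceil$. There are $\binom{\ell-1}{d-1}$ such shapes in $\mathbb N^d$.

(ii) Take the sequence of Theorem 3.1 (i). For each $\ell$, its first $N$ points consist of $\lfloor Nb^{-\ell}\rfloor$ complete $(0,\ell,d)$-nets and part of one more. So equality holds for every shape.

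(iii) Write $N=xb^m$ with $1\le x<b$ and $m\ge d$. For $j\ge1$ we have $\theta_{m+j}=xb^{-j}$, and
$$\sum_{j\ge1}\theta_{m+j}(1-\theta_{m+j})=\frac{x(b+1-x)}{b^2-1}\ge\frac b{b^2-1}.$$
Since $\binom{m+j-1}{d-1}\ge\binom m{d-1}\sim m^{d-1}/(d-1)!$, the lower limit is at least the stated value. For $x=1$ the terms with $\ell\le m$ vanish, and dominated convergence shows that this value is the limit along $N=b^m$. □
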